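# Discrete PageRank Optimization with Arbitrarily Many Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fercoq, Akian, Bouhtou and Gaubert proved that optimal outlinks for a web site can be chosen in polynomial time when no constraint couples different pages. We extend their theorem to any number $k$ of coupling constraints that are linear in the occupation measure. Our algorithm is deterministic. It returns a set of links whose utility is at least the constrained optimum and which violates no normalized constraint by more than $\varepsilon$. For a fixed damping factor, its running time is a polynomial multiplied by $(\Delta+2)^{O(\log(k+1)/\varepsilon^2)}$, where $\Delta$ bounds the number of facultative links in a page. For fixed $\varepsilon$, this is polynomial as soon as one of $k$ and $\Delta$ is bounded. Under the Gap Exponential Time Hypothesis, the exponent is optimal up to a constant factor. We also show that the tolerance and the restriction on the damping factor cannot be removed unless P = NP.

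## 1 Introduction

The PageRank [1] of a page is the frequency with which a random surfer visits it. A webmaster can influence these frequencies through her choice of hyperlinks. In the discrete PageRank optimization problem, some links are obligatory, some are facultative, and she selects facultative links so as to maximize a utility. She may also have to meet requirements that involve several pages, such as a lower bound on the traffic of each section of the site, or a prescribed order between the scores of certain pages. These are called coupling constraints.

Without coupling constraints, the problem is well understood. Csáji, Jungers and Blondel [2] optimized the score of one page in polynomial time. Fercoq, Akian, Bouhtou and Gaubert [3, Theorem 4] did so for every linear utility. Later work on policy iteration [4], and on strongly polynomial algorithms for polyhedral action sets at a fixed discount [5], also assumes that the choices in different states are unrelated.

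With linear coupling constraints, the continuous relaxation is still solved in [3], but the discrete problem is treated there by a Lagrangian heuristic, which may fail to produce an admissible solution. Budgets on the number of modified links, a different kind of coupling, have been approached by approximation algorithms for a single target page [6], by relaxations [7] and by mixed integer programming [8].

The difficulty is that a set of links is a policy that is both deterministic and stationary. Optimizing over such policies in a constrained Markov decision process is NP-hard [9], and is usually done by integer programming [10]. McMahan [11] obtained bicriteria approximation schemes for a constant number of constraints, but his policies use memory, which a hyperlink does not have. Feinberg and Piunovskiy [12] proved that deterministic stationary policies suffice in atomless models, a hypothesis that no finite model satisfies.

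In this paper we solve the discrete problem with $k$ arbitrary linear coupling constraints, with no loss of utility and with an additive tolerance $\varepsilon$ on the constraints, in time
$$(\Delta+2)^{O\left(\log(k+1)\,(1-\alpha)^{-8}\,\varepsilon^{-2}\right)}\,L^{O(1)} .$$
Here $\alpha$ is the damping factor and $L$ is the input length. This is our main result, Theorem 3. For $k=0$ the first factor equals $1$, and we recover the discrete case of [3, Theorem 4]. For fixed $\alpha$ and $\varepsilon$, the time is quasi-polynomial in general. It is polynomial if $k$ is bounded, and also if $\Delta$ is bounded, however many constraints there are. Theorem 4 gives a matching lower bound.

The proof fixes the important decisions, solves a linear program for the others, and rounds its solution. We show that a policy that randomizes only in rarely visited states can be rounded without any loss of reward (Theorem 1), and by a deterministic algorithm (Theorem 2). The frequently visited pages are then located by means of dual prices. This replaces the $n^{O(\log k)}$ guesses of a direct enumeration by a number of guesses independent of the number $n$ of pages.

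Several tools come from earlier work. The splitting of a randomized policy into deterministic ones was studied by Feinberg and Rothblum [13]; we need a particular splitting with a second moment bound. Our derandomization adapts the potential methods of discrepancy theory [14, 15]. The polytope of Section 4.1 comes from [3, Theorem 1], and Section 4.2 modifies the rejection device of [2]. The lower bound combines the ideas behind the hardness of discrepancy [16] and birthday repetition [17].

Section 2 defines the problem. Section 3 proves the rounding results for Markov decision processes, and Section 4 deduces the main theorem. Section 5 contains the lower bounds.

## 2 PageRank optimization problems

### 2.1 Link strategies

Each page $i\in[n]$ has a set $\mathcal O_i\subseteq[n]$ of obligatory links and a disjoint set $\mathcal F_i\subseteq [n]$ of facultative links. We put $\Delta=\max_i|\mathcal F_i|$. A *link strategy* $J$ selects a subset $J_i\subseteq\mathcal F_i$ for every $i$.

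Row $i$ of the stochastic matrix $S=S(J)$ is uniform on $\mathcal O_i\cup J_i$. If this set is empty, the page is *dangling* and its row is a given probability vector $Z$. Given $\alpha\in(0,1)$ and a probability vector $z$, the surfer moves according to $P_{ij}=\alpha S_{ij}+(1-\alpha)z_j$. The PageRank $\pi$ is the unique solution of
$$\pi=\alpha\pi S+(1-\alpha)z .$$

### 2.2 Coupling constraints

We consider the problem
$$\text{maximize}\quad U(J)=\sum_{i,j}\pi_iP_{ij}r_{ij}\qquad\text{subject to}\quad D^\ell(J)=\sum_{i,j}\pi_iP_{ij}d^\ell_{ij}\le V^\ell,\quad \ell\in[k]. \tag{1}$$
All data are rational. The constraints are scaled so that $|d^\ell_{ij}|\le1$, whereas the rewards $r_{ij}$ are arbitrary.

**Definition 1.** An *$\varepsilon$-solution* of (1) is a link strategy $J$ such that $D^\ell(J)\le V^\ell+\varepsilon$ for all $\ell$, and $U(J)\ge U(J^*)$ for every feasible $J^*$. To *$\varepsilon$-solve* (1) is to return an $\varepsilon$-solution or to report, correctly, that (1) is infeasible.

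Put $\bar r_{ij}=\alpha r_{ij}+(1-\alpha)\sum_q z_qr_{iq}$, and define $\bar d^\ell$ likewise. Then
$$U=\sum_{i,j}\pi_iS_{ij}\bar r_{ij},\qquad D^\ell=\sum_{i,j}\pi_iS_{ij}\bar d^\ell_{ij},\qquad|\bar d^\ell_{ij}|\le1. \tag{2}$$
Our algorithm uses only this form of the criteria.

## 3 Rounding policies of Markov decision processes

### 3.1 Transient processes and diffuse policies

Consider a Markov decision process with finitely many states and actions. Its initial vector $\nu$ and its transition vectors $p(\cdot\mid i,b)$ have mass at most $1$, and the missing mass stops the process. A *policy* $\sigma$ is a stationary randomized policy, and $P^\sigma$ is its transition matrix. For an integer $T\ge 1$, the process is *$T$-transient* if the expected number of decisions is at most $T$ under every policy and from every state.

The expected numbers of visits form the vector $u(\sigma)=\nu(I-P^\sigma)^{-1}$. The *occupation measure* is $m_{ib}(\sigma)=u_i(\sigma)\sigma_i(b)$. It is classical [18] that the occupation measures form the polytope
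$$\mathcal M=\Big\{m\ge0:\ \sum_b m_{jb}=\nu_j+\sum_{i,b}m_{ib}\,p(j\mid i,b)\ \text{ for all }j\Big\},$$
and that every linear form on $\mathcal M$ is maximized by a deterministic policy. We recover a policy from $m$ by normalizing $m$ at the visited states and choosing a single action at the others.

For a function $g$ of the state–action pairs, write $g(\sigma)=\langle g,m(\sigma)\rangle$. We call $g$ a *cost* if its values lie in $[-1,1]$. The cost $\mathbf 1_R$ counts the visits to a set $R$ of states.

If $\sigma$ and $\sigma'$ agree outside $R$, their trajectories can be coupled until the first visit to $R$. They therefore visit $R$ with the same probability, and every cost $c$ satisfies
$$|c(\sigma)-c(\sigma')|\le 2T\,\mathbb P_\sigma(\text{visit }R)\le 2T\,\mathbf 1_R(\sigma). \tag{3}$$

**Definition 2.** Let $\Lambda(\sigma)$ be the set of states at which $\sigma$ randomizes. The policy $\sigma$ is *$\delta$-diffuse* if $u_j(\sigma)\le\delta$ for all $j\in\Lambda(\sigma)$. A policy $\sigma'$ is *subordinate* to $\sigma$ if $\operatorname{supp}\sigma'_i\subseteq\operatorname{supp}\sigma_i$ for all $i$.

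Subordination implies $\operatorname{supp}m(\sigma')\subseteq\operatorname{supp}m(\sigma)$. In the rest of this section, the process is $T$-transient.

### 3.2 Rounding without loss of reward

Drawing the actions independently would bias the occupation measure, because a state may be visited twice. Determinantal weights remove this bias.

**Proposition 1.** *Let $\sigma$ be $\delta$-diffuse and let $c^1,\dots,c^q$ be costs. Some deterministic policy $a$ subordinate to $\sigma$ satisfies*
$$|c^\ell(a)-c^\ell(\sigma)|\le 8\sqrt{T^5\delta\ln(8q)}\qquad\text{for all }\ell\in[q].$$

*Proof.* Let $\Lambda=\Lambda(\sigma)$. Every $P^\sigma$ has spectral radius less than $1$, so $\det(I-P^\sigma)>0$. By multilinearity in the rows,
$$\mu_\sigma(a)=\frac{\det(I-P^a)}{\det(I-P^\sigma)}\prod_i\sigma_i(a_i)$$
is a probability law on the deterministic policies subordinate to $\sigma$. It has two properties.

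(i) Conditioning on the actions at a set $R$ gives $\mu_{\sigma'}$, where $\sigma'$ uses these actions on $R$ and agrees with $\sigma$ elsewhere. This is immediate from the formula.

(ii) If $a$ has law $\mu_\sigma$, then $\mathbb E\,m(a)=m(\sigma)$. Indeed, by Cramer's rule, $u_i(a)\det(I-P^a)$ is the determinant of $I-P^a$ with row $i$ replaced by $\nu$. It does not depend on $a_i$ and is multilinear in the other rows. Summing over the policies with $a_i=b$ gives $\mathbb E\,m_{ib}(a)=\sigma_i(b)u_i(\sigma)$.

We next prove that
$$\mathbb E\sum_{j\in\Lambda}u_j(a)^2\le2T^3\delta. \tag{4}$$
Draw $a$, and then two conditionally independent trajectories under $a$. Let $N_j$ and $N'_j$ be their numbers of visits to $j$. The left side of (4) is $\mathbb E\sum_{j\in\Lambda}N_jN'_j$.

Condition on the first trajectory, including its actions. Let $\tau$ be its length and $R$ the set of states of $\Lambda$ that it visits. This conditioning reveals exactly the actions of $a$ on $R$. By (i) and (ii), the conditional mean of $N'_j$ is $u_j(\sigma')$, for a policy $\sigma'$ that agrees with $\sigma$ outside $R$. For $j\in R$,
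$$u_j(\sigma')\le T\,\mathbb P_{\sigma'}(\text{visit }R)=T\,\mathbb P_\sigma(\text{visit }R)\le T\tau\delta .$$
The left side of (4) is thus at most $T\delta\,\mathbb E\tau^2$. Since $\tau^2\le2\sum_{0\le t<\tau}(\tau-t)$, the Markov property gives $\mathbb E\tau^2\le2T\,\mathbb E\tau\le2T^2$. This proves (4).

Now enumerate $\Lambda$ as $i_1,i_2,\dots$, and let $\sigma^t$ be obtained from $\sigma$ by using the actions of $a$ at $i_1,\dots,i_t$. By (i) and (ii), $m(\sigma^t)$ is the conditional mean of $m(a)$ given these actions. Hence $M_t=c^\ell(\sigma^t)-c^\ell(\sigma)$ is a martingale.

By (3), its increments are bounded by the predictable quantities $B_t=2Tu_{i_t}(\sigma^{t-1})$, which do not depend on $\ell$. Jensen's inequality and (4) give $\mathbb E\sum_t B_t^2\le8T^5\delta$. With $v=32T^5\delta$, we therefore have $\mathbb P(\sum_t B_t^2>v)\le1/4$.

By Hoeffding's lemma, $\exp(\theta M_t-\theta^2\sum_{s\le t}B_s^2/2)$ is a supermartingale for every real $\theta$. Consequently,
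$$\mathbb P\Big(|c^\ell(a)-c^\ell(\sigma)|>x,\ \sum_tB_t^2\le v\Big)\le2e^{-x^2/(2v)} .$$
Take $x^2=2v\ln(8q)$ and sum over $\ell$. The total probability of failure is at most $1/2$. ∎

The reward requires a separate argument, since it is not normalized and must not decrease at all. We relax the constraints slightly, and show by duality that the resulting gain pays for the rounding error.

**Theorem 1.** *Let $\sigma$ be $\delta$-diffuse, let $c^1,\dots,c^k$ be costs, and let $r$ be any reward function. If $\eta\ge\sqrt{128\,T^5\delta\ln(8k+16)}$, then some deterministic policy $a$ subordinate to $\sigma$ satisfies*
$$r(a)\ge r(\sigma),\qquad|c^\ell(a)-c^\ell(\sigma)|\le8T\eta\quad\text{for all }\ell\in[k].$$

*Proof.* Delete the actions that $\sigma$ does not use, and let $\Lambda=\Lambda(\sigma)$. Consider the following finite family of pairs $(g,\beta_g)$, each made of a cost and a bound:
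$$(c^\ell,c^\ell(\sigma)),\quad(-c^\ell,-c^\ell(\sigma))\quad(\ell\in[k]),\qquad(\mathbf 1_R,\delta|R|)\quad(R\subseteq\Lambda).$$
Each of them satisfies $g(\sigma)\le\beta_g$. Let $m(\sigma^*)$ maximize $\langle r,m\rangle$ over $\mathcal M$ under the constraints $\langle g,m\rangle\le\beta_g+\eta$.

Let $\lambda_g\ge0$ be optimal multipliers, and put $\lambda=\sum_g\lambda_g$ and $\bar g=\sum_g\lambda_gg$. Then $m(\sigma^*)$ maximizes $r-\bar g$ over $\mathcal M$. By complementary slackness, $\bar g(\sigma^*)\ge\bar g(\sigma)+\lambda\eta$.

If $\sigma'$ is subordinate to $\sigma^*$, then $m(\sigma')$ lies in the smallest face of $\mathcal M$ containing $m(\sigma^*)$. It therefore maximizes $r-\bar g$ too, and
$$r(\sigma')-r(\sigma)\ \ge\ \bar g(\sigma')-\bar g(\sigma)\ \ge\ \bar g(\sigma')-\bar g(\sigma^*)+\lambda\eta. \tag{5}$$

Let $R=\{j\in\Lambda:u_j(\sigma^*)>2\delta\}$. We have $\mathbf 1_R(\sigma^*)\le\delta|R|+\eta\le\frac12\mathbf 1_R(\sigma^*)+\eta$, so $\mathbf 1_R(\sigma^*)\le2\eta$.

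At each $j\in R$, replace the available actions by the single mixed action $\sigma^*_j$. The new process is $T$-transient, and in it $\sigma^*$ is $2\delta$-diffuse. Apply Proposition 1 to the costs $c^1,\dots,c^k$, $\mathbf 1_R$ and $\bar g/\lambda$, the last being taken as $0$ if $\lambda=0$. We obtain a policy $\sigma'$ subordinate to $\sigma^*$ and deterministic outside $R$, for which each of these costs changes by at most $\eta$. With (5), this gives
$$r(\sigma')\ge r(\sigma),\qquad|c^\ell(\sigma')-c^\ell(\sigma)|\le2\eta,\qquad\mathbf 1_R(\sigma')\le3\eta .$$

Finally, among the policies that agree with $\sigma'$ outside $R$, choose a deterministic maximizer $a$ of $r$. Then $r(a)\ge r(\sigma')$, and by (3) each cost changes by at most a further $6T\eta$. ∎

### 3.3 A deterministic rounding algorithm

Theorem 1 is an existence statement. To use it, we first reduce the number of subordinate policies until they can be enumerated. Let $k\ge1$ and $h=\lceil\log_2(8k+16)\rceil$. All data are now rational.

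**Proposition 2.** *Let $\eta\le1$ and $\delta\le\eta^2/(128T^5h)$. Given a $\delta$-diffuse policy $\sigma$, one can compute, in time polynomial in the input length and $1/\delta$, a $\delta$-diffuse policy $\hat\sigma$ subordinate to $\sigma$ such that*
$$r(\hat\sigma)=r(\sigma),\qquad c^\ell(\hat\sigma)\le c^\ell(\sigma)+\eta\quad(\ell\in[k]),\qquad\sum_i\big(|\operatorname{supp}\hat\sigma_i|-1\big)<2T/\delta+2 .$$

*Proof.* Delete the actions that $\sigma$ does not use. Let $W$ be the number of remaining state–action pairs and let $\Lambda=\Lambda(\sigma)$. We move inside the polytope
$$Q=\Big\{m\in\mathcal M:\ \langle r,m\rangle=r(\sigma),\ \ \sum_bm_{jb}\le\delta\ \ (j\in\Lambda)\Big\},$$
starting at $m(\sigma)$. Put $\|m\|^2=\sum_{j\in\Lambda}\sum_bm_{jb}^2$, $\theta=2h/\eta$, and
$$\Gamma(m)=\frac1\theta\ln\sum_{\ell}e^{\theta(\langle c^\ell,m\rangle-c^\ell(\sigma))}-19\,\theta T^2\|m\|^2 .$$
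On $Q$ we have $\|m\|^2\le T\delta$, so the subtracted term is at most $\eta/3$. Hence $\Gamma\ge-2T-1$ on $Q$, and every $m\in Q$ with $\Gamma(m)\le2\eta/3$ satisfies the required bounds on the costs. Initially $\Gamma\le\eta/2$.

Let $N$ be the size of $\operatorname{supp}m$ minus the number of states that $m$ visits. If $N<2T/\delta+2$, we stop and return the policy of $m$. Suppose otherwise.

*Directions.* Let $X$ be the space of vectors $x$ supported in $\operatorname{supp}m$ that satisfy the equations of $\mathcal M$ with $\nu=0$. The equations at unvisited states are vacuous, so $\dim X\ge N$. We claim that every cost $c$ satisfies
$$|\langle c,x\rangle|\le3T\sqrt N\,\|x\|\qquad(x\in X). \tag{6}$$
Choose a deterministic policy $a$ that uses a pair of $\operatorname{supp}m$ at every visited state. Let $v_i\in[-T,T]$ be its expected total cost from $i$, and put
$$A_{ib}=c_{ib}+\sum_jp(j\mid i,b)v_j-v_i .$$
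The equations of $X$ give $\langle c,x\rangle=\langle A,x\rangle$. Moreover, $|A_{ib}|\le3T$ and $A_{ia_i}=0$. Only $N$ other pairs belong to $\operatorname{supp}m$, and their states lie in $\Lambda$. The Cauchy–Schwarz inequality proves (6). In particular, $\|\cdot\|$ is a Euclidean norm on $X$.

At most $T/\delta$ of the inequalities $\sum_bm_{jb}\le\delta$ are tight. The directions in $X$ that preserve these equalities and the reward form a subspace of dimension at least $N-T/\delta-1\ge N/2$. Compute a rational orthogonal basis $(x^s)$ of this subspace, scaled so that $\gamma/2\le\|x^s\|\le\gamma$, where $\gamma=1/(12\theta TW)$.

*A direction of descent.* Let $w$ be the probability vector with $w_\ell$ proportional to $e^{\theta(\langle c^\ell,m\rangle-c^\ell(\sigma))}$. By (6) and Bessel's inequality,
$$\sum_s\frac{\langle c^\ell,x^s\rangle^2}{\|x^s\|^2}\le9T^2N\qquad\text{for every }\ell .$$
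Averaging over $\ell$ shows that some basis vector $x$ satisfies $\sum_\ell w_\ell\langle c^\ell,x\rangle^2\le18T^2\|x\|^2$.

Also, $\theta|\langle c^\ell,x\rangle|\le1/4$ by (6). Along the segment $m+tx$, $|t|\le1$, each weight $w_\ell$ therefore grows by a factor of at most $e^{1/2}<2$. On this segment,
$$\frac{d^2}{dt^2}\Gamma(m+tx)\le(36-38)\,\theta T^2\|x\|^2 .$$
Choose the sign of $x$ so that the first derivative at $0$ is nonpositive. With $\zeta=\theta T^2\gamma^2/16$, we obtain
$$\Gamma(m+tx)\le\Gamma(m)-4\zeta t^2\qquad(0\le t\le1). \tag{7}$$

*The iteration.* For each direction $\pm x^s$, take the largest $t\le1$ that keeps the point in $Q$. Call this step *full* if $t=1$ and *short* otherwise. Evaluate the change of $\Gamma$ with error at most $\zeta$. Accept a full step whose computed change is at most $-3\zeta$, or a short step whose computed change is at most $\zeta$. By (7), there is an acceptable step.

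A short step makes a new inequality of $Q$ tight, and tight inequalities stay tight. There are thus at most $2W$ short steps. Together they increase $\Gamma$ by at most $4W\zeta\le\eta/6$, so $\Gamma\le2\eta/3$ throughout. A full step decreases $\Gamma$ by at least $2\zeta$, so there are $O(T/\zeta)$ of them, which is a polynomial number.

The basis $(x^s)$ depends on $m$ only through the set of tight inequalities, so its encoding length has a fixed polynomial bound. Each step therefore adds only polynomially many bits to a common denominator of $m$. ∎

**Theorem 2.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon^2/(2^{14}T^7h)$. Given a $\delta$-diffuse policy $\sigma$, one can find a deterministic policy $a$ with $r(a)\ge r(\sigma)$ and $c^\ell(a)\le c^\ell(\sigma)+\varepsilon$ for all $\ell\in[k]$. The algorithm is deterministic, and its time is $2^{O(T/\delta)}$ times a polynomial in the input length.*

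*Proof.* Apply Proposition 2 with $\eta=\varepsilon/(9T)$. At most $2^{2T/\delta+2}$ deterministic policies are subordinate to $\hat\sigma$. Evaluate all of them. By Theorem 1 applied to $\hat\sigma$, one has reward at least $r(\sigma)$ and costs at most $c^\ell(\sigma)+\eta+8T\eta\le c^\ell(\sigma)+\varepsilon$. ∎

## 4 Solving the discrete problem with coupling constraints

### 4.1 The polytope of link flows

We introduce a variable $f_{ij}\ge0$ for every $j\in\mathcal O_i\cup\mathcal F_i$, and a variable $f_{i0}\ge0$ for the mass of page $i$ when it is dangling. Other entries $f_{ij}$ are zero, and sums over $j$ range over $[n]$. Put $\pi_i(f)=f_{i0}+\sum_jf_{ij}$.

In view of (2), define $U(f)=\sum_{i,j}(f_{ij}+f_{i0}Z_j)\bar r_{ij}$, and define $D^\ell(f)$ likewise. Let $\mathcal R$ be the polytope given by
$$\pi_j(f)=(1-\alpha)z_j+\alpha\sum_i(f_{ij}+f_{i0}Z_j),\qquad D^\ell(f)\le V^\ell,$$
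and, whenever $\mathcal O_i\ne\emptyset$, by $f_{i0}=0$ and $f_{ij}\le f_{ij'}$ for all $j\in[n]$ and $j'\in\mathcal O_i$. These equations imply $\sum_i\pi_i(f)=1$.

A feasible link strategy gives a point of $\mathcal R$ with the same utility. The mass $\pi_i$ is shared equally among the links of $i$, or is placed on $f_{i0}$ if there are none.

Fix $\delta>0$. A *labelled set* is a set $H$ of pages, each carrying one of two kinds of label.

- A page *fixed to $J_i\subseteq\mathcal F_i$* must distribute $\pi_i(f)$ as it does in a strategy that selects $J_i$.
- A *spread* page must satisfy $f_{i0}=0$ and $f_{ij}\le\delta$ for all $j$.

These are linear conditions, and they define a polytope $\mathcal R_H\subseteq\mathcal R$. We shall solve programs of the form
$$\max\{U(f):\ f\in\mathcal R_H,\ \ \pi_i(f)\le\delta\ \text{ for all }i\notin H\}. \tag{8}$$

### 4.2 Reduction to a diffuse policy

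A spread page may be visited often and may have exponentially many sets of links. We divide its decision into small ones.

**Proposition 3.** *Let $T=\lceil3/(1-\alpha)\rceil$. From a feasible point $f$ of (8), one can construct in polynomial time a $T$-transient process with a reward $r$ and costs $c^1,\dots,c^k$ such that:*

1. *some $2\delta$-diffuse policy $\sigma$, also constructed, has $r(\sigma)=U(f)$ and $c^\ell(\sigma)=D^\ell(f)$;*
2. *every deterministic policy $a$ determines a link strategy $J$ with $U(J)=r(a)$ and $D^\ell(J)=c^\ell(a)$.*

*Proof.* Put $\varphi_i=\max_{j\in[n]}f_{ij}$. If $\varphi_i>0$, let $y_{ij}=f_{ij}/\varphi_i$ and $q_i=f_{i0}/\pi_i(f)$. If $\varphi_i=0$, let $y_i$ be the indicator vector of $\mathcal O_i$, and let $q_i$ be $1$ if $\mathcal O_i=\emptyset$ and $0$ otherwise. In all cases $y_{ij}=1$ on $\mathcal O_i$, and a nonzero $y_i$ has an entry equal to $1$.

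*Groups.* Partition the support of $y_i$ into groups whose $y_i$-weight lies in $[1,2)$, as follows. Each entry equal to $1$ starts as a singleton. Collect the fractional entries greedily, closing a group as soon as its weight reaches $1$. Add any remainder to one of the singletons. Let $g_i$ be the number of groups.

For a group $G$, place half-open intervals of lengths $y_{ij}$, $j\in G$, end to end starting from $0$. Draw $\xi$ uniformly in $[0,1)$, and let $K$ consist of the links whose interval contains $\xi$ or $\xi+1$. Then $|K|\in\{1,2\}$ and $\mathbb P(j\in K)=y_{ij}$. At most $|G|+1$ sets $K$ occur, and each contains the obligatory links of $G$.

*The process.* The states are the pages $i$ and the pairs $(i,G)$. The initial vector is $(1-\alpha)z$ on the pages. There are three kinds of action.

- At page $i$, the action *dangle* is available if $q_i>0$. It earns $\sum_jZ_j\bar r_{ij}$ and leads to page $j$ with probability $\alpha Z_j$.
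- At page $i$, the action *link* is available if $q_i<1$. It earns nothing and leads to a uniformly chosen state $(i,G)$.
- At $(i,G)$, the actions are the sets $K$ above. Each link $j\in K$ is followed with probability $1/2$. This earns $\bar r_{ij}$, after which the process continues at page $j$ with probability $\alpha$ and stops otherwise. With the remaining probability $1-|K|/2$, a new state $(i,G')$ is drawn uniformly.

The costs are defined in the same way from $\bar d^\ell$. A link is followed with probability at least $1/2$ at each group state. A visit to a page thus takes at most three decisions on average, and the process is $T$-transient.

*Policies.* Under a deterministic policy that selects *link* at $i$, the link eventually followed is uniform on the union of the chosen sets $K$. This union lies between $\mathcal O_i$ and $\mathcal O_i\cup\mathcal F_i$. The action *dangle* is available only when $\mathcal O_i=\emptyset$. This proves the second assertion.

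Let $\sigma$ select *dangle* with probability $q_i$, and select $K$ according to the law above. Put $Y_i=\sum_jy_{ij}$. Each draw of a group results in following $j$ with probability $y_{ij}/(2g_i)$. So after the action *link*, the link eventually followed is $j$ with probability $y_{ij}/Y_i$, and each group is drawn $2/Y_i$ times on average.

It follows that the numbers of visits to the pages solve the same nonsingular linear system as $\pi(f)$. Hence $u_i(\sigma)=\pi_i(f)$, the criteria of $\sigma$ are those of $f$, and
$$u_{(i,G)}(\sigma)=\frac2{Y_i}\sum_jf_{ij}=2\varphi_i .$$
The policy randomizes at a page $i$ only if $i\notin H$, and then $\pi_i(f)\le\delta$. It randomizes at $(i,G)$ only if $i$ is not fixed, and then $\varphi_i\le\delta$. So $\sigma$ is $2\delta$-diffuse. ∎

### 4.3 Finding the frequently visited pages

We can now prove the main result.

**Theorem 3.** *For every rational $\varepsilon\in(0,1]$, Problem (1) can be $\varepsilon$-solved by a deterministic algorithm in time*
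$$(\Delta+2)^{O\left(\log(k+1)\,(1-\alpha)^{-8}\,\varepsilon^{-2}\right)}\,L^{O(1)},$$
*where $L$ is the input length and the implied constants are absolute.*

*Proof.* If $k=0$, solve (8) with $H=\emptyset$ and $\delta=1$, and compute an optimal deterministic policy of the process of Proposition 3. This gives an optimal link strategy in polynomial time.

Assume $k\ge1$, and put $T=\lceil3/(1-\alpha)\rceil$ and $\delta=1/\lceil2^{15}T^7h/\varepsilon^2\rceil$. We explore a tree of labelled sets, whose root is $H=\emptyset$. A node with $\mathcal R_H=\emptyset$ is a leaf. At any other node we perform three operations.

1. Solve (8), and let $v_H$ be its value, with $v_H=-\infty$ if it is infeasible. If it is feasible, apply Proposition 3 and then Theorem 2, with $2\delta$ in place of $\delta$. Record the resulting strategy. It has utility at least $v_H$ and violates no constraint by more than $\varepsilon$.

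2. Compute prices $\kappa_i\ge0$, $i\notin H$, such that
$$f\in\mathcal R_H,\quad U(f)>v_H\quad\Longrightarrow\quad\sum_{i\notin H}\kappa_i\big(\pi_i(f)-\delta\big)>0. \tag{9}$$
If (8) is feasible, take optimal multipliers of the constraints $\pi_i(f)\le\delta$. Otherwise, take a Farkas certificate. Both are obtained by linear programming.

3. Order the pages outside $H$ by nonincreasing price. Create a child for every nonempty initial segment of this order and every way of labelling it, provided the enlarged set has at most $1/\delta$ pages and its fixed labels satisfy $\sum_i|J_i|\le1/\delta$.

At the end, return the recorded strategy of largest utility. If none was recorded, report infeasibility.

*Correctness.* Suppose that (1) is feasible. Let $J^*$ be optimal, with flow $f^*$ and PageRank $\pi^*$. The *correct label* of page $i$ is "fixed to $J_i^*$" if $i$ is dangling under $J^*$ or if its links each carry a flow greater than $\delta$. Otherwise the correct label is "spread".

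Call $H$ *faithful* if its labels are correct and $\sum_{i\in H}\pi_i^*\ge\delta|H|$. A faithful set satisfies $f^*\in\mathcal R_H$. It also satisfies both bounds in operation 3, because $\sum_i\pi^*_i=1$ and every correctly fixed page has $\delta|J_i^*|\le\pi_i^*$.

The root is faithful. Suppose that a faithful node has $v_H<U(J^*)$. By (9),
$$\sum_{i\notin H}\kappa_i(\pi_i^*-\delta)>0 .$$
The vector $\kappa$ is a nonnegative combination of the indicator vectors of the initial segments of the price order. Some initial segment $I$ therefore satisfies $\sum_{i\in I}\pi_i^*>\delta|I|$. Adding $I$ with its correct labels gives a faithful child.

Since $H$ grows strictly, we eventually reach a node with $v_H\ge U(J^*)$. The strategy recorded there is an $\varepsilon$-solution, and so is the one returned.

*Running time.* Describe a node by a word, listing its pages in the order in which they were added. For each page, write one of four letters, which says whether it begins a new segment and whether it is fixed or spread. After a fixed page, write the positions in $\mathcal F_i$ of the elements of $J_i$.

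The identities of the pages need not be written, since the prices determine them. The word has length at most $2/\delta$ and its alphabet has $\Delta+4$ letters. The tree thus has at most $(\Delta+5)^{2/\delta}$ nodes. Each takes time $2^{O(T/\delta)}L^{O(1)}$, and $T/\delta=O(\log(k+1)(1-\alpha)^{-8}\varepsilon^{-2})$. ∎

### 4.4 Consequences

A web site usually carries a small fraction of the total PageRank. The tolerance can be taken relative to this fraction.

**Corollary 1.** *Let $C=\{i:\mathcal F_i\ne\emptyset\}$. The tolerance $\varepsilon$ in Theorem 3 can be replaced by $\varepsilon\sum_{i\in C}\pi_i(J)$, where $J$ is the strategy returned, if $(1-\alpha)^{-8}$ is replaced by $(1-\alpha)^{-10}$.*

*Proof.* Start the surfer from $z$ and stop him at his first teleportation. Let $z'_j$ be the probability that he reaches $C$ and does so first at $j$. Put $\beta=\sum_jz'_j$. These numbers do not depend on $J$, and if $\beta=0$ the criteria are constant.

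Otherwise, $\pi=\pi^0+(1-\alpha)z'(I-\alpha S)^{-1}$, where $\pi^0$ vanishes on $C$ and does not depend on $J$. Each criterion in (2) is therefore a constant plus $\beta$ times the same criterion computed from the initial vector $z'/\beta$. Solve this rescaled problem with tolerance $(1-\alpha)\varepsilon$. The original violations are at most $(1-\alpha)\beta\varepsilon\le\varepsilon\sum_{i\in C}\pi_i$. ∎

**Corollary 2.** *Suppose that $k=1$, that $|r_{ij}|\le1$ and that (1) is feasible. Within the time of Theorem 3, one can find an exactly feasible strategy whose utility is within $\varepsilon$ of the optimum.*

*Proof.* For each $\tau\in\{-1,-1+\varepsilon/2,\dots\}\cap[-1,1]$, apply Theorem 3 with utility $-D^1$, constraint $U\ge\tau$ and tolerance $\varepsilon/2$. Keep the best output that satisfies $D^1\le V^1$. The largest $\tau$ not exceeding the optimum provides a suitable one. ∎

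**Remark 1.** Theorem 3 also holds for deterministic stationary policies of any $\alpha$-discounted constrained Markov decision process with at most $\Delta$ actions per state and costs in $[-1,1]$, the criteria being normalized by $1-\alpha$. In the search, take $\mathcal R$ to be the polytope of feasible occupation measures and let a label be an action. A solution of (8) is then already a $\delta$-diffuse policy.

## 5 Lower bounds

### 5.1 Optimality of the exponent

We use the Gap Exponential Time Hypothesis [19, 20] in its standard bounded-occurrence form. It concerns 3-CNF formulas with $M$ clauses in which each variable occurs in at most $B$ clauses. It asserts that, for some constants $B,\gamma,c_0>0$, no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable formulas from those in which every assignment falsifies at least $\gamma M$ clauses.

**Theorem 4.** *Assume this hypothesis. Fix a rational $\alpha\in(0,1)$ and let $z$ be uniform.*

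1. *For some $c>0$, Problem (1) cannot be $\varepsilon$-solved in time $(\Delta+2)^{c\log(k+1)/\varepsilon^2}L^{O(1)}$, even when $\Delta\le8$.*
2. *For some fixed $\varepsilon>0$, Problem (1) cannot be $\varepsilon$-solved in time $L^{o(\log L)}$.*

*Proof.* Choose integers $b\le M$, $t=\lceil M/b\rceil$ and $s$, with $\log_2M\le s\le t$.

*Test vectors.* We first construct a family $\mathcal X\subseteq\{-1,1\}^t$ of size $2^st^{O(1)}$ such that
$$\max_{\chi\in\mathcal X}\langle\chi,w\rangle\ge\sqrt{s/(6t)}\;\|w\|_2^2\qquad\text{for all }w\in[-1,1]^t. \tag{10}$$
Divide $[t]$ into $s$ parts of size at most $2t/s$. Take an explicit 4-wise independent family of sign vectors of polynomial size [21], and close it under changing the sign of whole parts.

For a random vector $\chi$ of the original family and a part $I$, the sum $\Sigma=\sum_{i\in I}\chi_iw_i$ satisfies $\mathbb E\Sigma^2=\|w_I\|_2^2$ and $\mathbb E\Sigma^4\le3\|w_I\|_2^4$. Hölder's inequality gives
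$$\mathbb E|\Sigma|\ge\|w_I\|_2/\sqrt3\ge\sqrt{s/(6t)}\,\|w_I\|_2^2 .$$
Summing over the parts and choosing their signs proves (10).

*The web graph.* Divide the clauses into $t$ blocks of at most $b$ clauses. For each block $g$, create a *selector* page with one obligatory link to a sink $o$. Give it a facultative link to a separate *option* page for each assignment of the variables of the block that satisfies the block. Thus $\Delta\le8^b$.

The options and the sink link only to $o$. For each selector, add $F=8^b+2$ pages that link only to it. Then $n\le2tF$. Under every strategy, each selector has PageRank
$$\bar\pi=(1-\alpha)(1+\alpha F)/n\ge\alpha(1-\alpha)/(2t).$$

*The constraints.* Let $y_{g,x}$ be the total weight, in row $g$ of $S$, of the options that make the variable $x$ true. Form a multigraph on the blocks, with one edge for each variable shared by two blocks. Its degree is at most $3bB$, so it splits greedily into at most $6bB$ matchings.

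To each matching associate the vector $w$ of the differences $y_{g,x}-y_{g',x}$ along its edges, padded with zeros to length $t$. Consider also the vector $w=(S_{go}-1/2)_g$. For each of these vectors and each $\chi\in\mathcal X$, impose
$$\alpha\bar\pi\langle\chi,w\rangle\le0 .$$
Since $\bar\pi$ is constant and each selector occurs in at most one entry of $w$, this is a constraint of the form (1) with coefficients in $\{0,\pm1\}$. The utility is zero.

*Analysis.* If the formula is satisfiable, let every selector link to the option given by a satisfying assignment. All the vectors $w$ vanish, so the instance is feasible.

Conversely, fix a rational $\eta>0$ with $2(36+24B^2)\eta<\gamma$. Choose a rational $\varepsilon$ between $\varepsilon_0/2$ and $\varepsilon_0$, where $\varepsilon_0=\frac15\eta\alpha^2(1-\alpha)\sqrt{s/t}$. If a strategy violates no constraint by more than $\varepsilon$, then (10) gives $\|w\|_2^2\le\eta t$ for each of the vectors $w$.

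Call a selector *good* if it selects exactly one option. Otherwise $|S_{go}-1/2|\ge1/6$, so at most $36\eta t$ selectors are not good. In each matching, at most $4\eta t$ edges join good selectors that disagree on the variable of the edge.

Give each variable its value in some good block containing it, if there is one. A clause can be false only if its block is not good or if one of its variables is the subject of such a disagreement. The number of false clauses is at most
$$36\eta tb+B\cdot6bB\cdot4\eta t<\gamma M,$$
since $tb\le2M$. Thus $\varepsilon$-solving the instance decides the gap problem.

The instance is built in time $2^{O(b+s)}$. Moreover,
$$\log(\Delta+2)=O(b),\qquad\log(k+1)=O(s),\qquad\varepsilon^{-2}=O(t/s),$$
and the product of these three quantities is $O(M)$. Taking $b=1$ and $s=\lceil\log_2M\rceil$ proves the first assertion. Taking $b=\lceil\sqrt M\rceil$ and $s=t$ makes $\varepsilon$ constant and $L=2^{O(\sqrt M)}$, which proves the second. ∎

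**Remark 2.** Every admissible choice of $b$ and $s=o(M)$ gives the bound of the first assertion. The exponent of Theorem 3 is thus optimal along a two-parameter range of values of $\Delta$, $k$ and $\varepsilon$. In this range $k$ grows at least polynomially with $1/\varepsilon$. We do not claim that $\varepsilon^{-2}$ is optimal for constant $k$.

### 5.2 Necessity of the tolerance and of damping

**Proposition 4.** *Fix a rational $\alpha\in(0,1)$, let $z$ be uniform, and let $k=\Delta=1$. It is NP-hard to $\varepsilon$-solve (1) when $1/\varepsilon$ is given in unary. In particular, solving (1) exactly is NP-hard.*

*Proof.* We decide whether a graph on $t$ vertices has an independent set of size $K$. Put $M=\lceil3t^2/(\alpha(1-\alpha))\rceil$. Create a sink $o$ and $M$ padding pages, all linking only to $o$.

For each vertex $v$, create pages $v$ and $v'$, and $M$ pages that link only to $v$. Page $v$ has an obligatory link to $o$ and a facultative link to $v'$, whose presence is denoted by $x_v\in\{0,1\}$. Page $v'$ has exactly $M$ obligatory links, to the neighbours of $v$ and to padding pages. Thus $n\le3tM$.

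With $\beta=(1-\alpha)/n$ and $b_v=\beta(1+\alpha M+\alpha\deg(v)/M)$, we have
$$\pi_{v'}=\beta+\frac\alpha2x_v\pi_v,\qquad\pi_v=b_v+\frac{\alpha^2}{2M}\sum_{w\sim v}x_w\pi_w .$$
Let $b=\beta(1+\alpha M)\ge\alpha(1-\alpha)/(3t)$, and define
$$X=\frac2\alpha\sum_v\frac b{b_v}(\pi_{v'}-\beta)=b\sum_vx_v+Y .$$
Here $0\le Y\le t/(2M)\le b/2$, and $Y=0$ exactly when $x$ is an independent set.

Maximize $-X$ subject to $\alpha X/2\ge\alpha bK/2$, with $\varepsilon=1/\lceil24t/(\alpha^2(1-\alpha))\rceil\le\alpha b/8$. If an independent set of size $K$ exists, the optimum has $X=bK$. Every $\varepsilon$-solution then satisfies $bK-b/4\le X\le bK$. This forces $\sum_vx_v=K$ and $Y=0$, so it is such a set. ∎

The last reduction, like that of [9], uses Hamiltonicity.

**Proposition 5.** *If $\alpha$ is part of the input, it is NP-hard to $\varepsilon$-solve (1) with $k=2$ and $\varepsilon=1/10$.*

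*Proof.* Take a digraph on $t\ge3$ vertices, in which we seek a Hamiltonian path from $s$ to $e$. Let $Q=\lceil\log_2(100t^t)\rceil$ and $R=Q(t-1)$. Every vertex is a page, and $Z$ is concentrated on $s$.

In front of each vertex $v\ne s$, put a chain of $Q$ pages ending at $v$. Each page of the chain links to its successor and to $s$. A vertex $v\ne e$ has a facultative link to the start of the chain of each out-neighbour other than $s$.

The vertex $e$ links only to the start of a *trap*, which is a chain of $R$ pages ending at $s$. Each trap page links to its successor and to the first trap page. A passage through the trap lasts $2^{R+1}-2$ steps on average.

Consider first the undamped chain $S$. An excursion from $s$ spends between $1$ and $4$ steps outside the trap on average. The stationary mass of the trap depends on the selected arcs as follows.

- If they are exactly a Hamiltonian path from $s$ to $e$, an excursion reaches $e$ with probability $2^{-R}$. The mass lies in $[1/5,2/3]$.
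- If they contain a path from $s$ to $e$ with at most $t-2$ arcs, this probability is at least $t^{-t}2^{-Q(t-2)}\ge100\cdot2^{-R}$. The mass exceeds $0.95$.
- If they contain no path from $s$ to $e$, the mass is $0$.

When the digraph has no Hamiltonian path from $s$ to $e$, one of the last two cases holds for every strategy.

Now set $1-\alpha=2^{-R}/1000$. Let $g$ be the indicator vector of the trap and $\bar g$ its undamped stationary mean. Expected hitting times of $s$ are at most $2^{R+2}$, so the Poisson equation $(I-S)w=g-\bar g\mathbf 1$ has a solution with $\|w\|_\infty\le2^{R+2}$. Since $\pi(I-S)=(1-\alpha)(z-\pi S)$, we obtain $|\pi g-\bar g|\le0.008$.

Impose $0.19\le\pi g\le0.68$. These constraints are feasible if the Hamiltonian path exists. Otherwise every strategy violates one of them by more than $1/10$. ∎

## Conclusion

The polynomial time theorem for discrete PageRank optimization extends to arbitrary linear coupling constraints, with no loss of utility, once a tolerance is allowed and the damping factor is fixed. Both concessions are necessary unless P = NP. Under the Gap Exponential Time Hypothesis, the joint dependence on the tolerance, the number of constraints and the number of facultative links per page is optimal.

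The result is one of complexity: the constants are large, and we have not optimized the power of $1/(1-\alpha)$. Combinatorial couplings, such as mutual exclusion between links, are outside its scope.

## References

1. S. Brin and L. Page. The anatomy of a large-scale hypertextual web search engine. *Computer Networks and ISDN Systems* 30, 1998.
2. B. C. Csáji, R. M. Jungers and V. D. Blondel. PageRank optimization by edge selection. arXiv:0911.2280.
3. O. Fercoq, M. Akian, M. Bouhtou and S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348.
4. R. Hollanders, J.-C. Delvenne and R. Jungers. Policy iteration is well suited to optimize PageRank. arXiv:1108.3779.
5. H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.
6. M. Olsen, A. Viglas and I. Zvedeniouk. An approximation algorithm for the link building problem. arXiv:1204.1369.
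7. A. Bojchevski and S. Günnemann. Certifiable robustness to graph perturbations. arXiv:1910.14356.
8. P. Gupta, A. Jain, A. Mukhopadhyay, A. Bagchi, S. Ranu and A. Chakraborty. Target PageRank: matching prescribed PageRank scores via budgeted edge additions. arXiv:2611.06782.
9. E. A. Feinberg. Constrained discounted Markov decision processes and Hamiltonian cycles. *Mathematics of Operations Research* 25, 2000.
10. F. Delgrange, J.-P. Katoen, T. Quatmann and M. Randour. Simple strategies in multi-objective MDPs. arXiv:1910.11024.
11. J. McMahan. Polynomial-time approximability of constrained reinforcement learning. *ICML*, 2025.
12. E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170.
13. E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research* 37, 2012.
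14. A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
15. L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
16. M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
17. S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
18. E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.
19. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
20. P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
21. N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 1986.
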